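# The size of branch and bound trees for multiple instance margin maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kundakcioglu, Seref and Pardalos train maximum margin multiple instance classifiers by branching on variables that select one instance from each positive bag. They leave open whether a better big-$M$ constant, or a formulation without it, can repair their weak bounds. We determine how small such trees can be in the worst case. For the hard margin problem on separable data with $n$ instances, $d$ features and positive bags of size at most $k$, a tree with at most $k^2n^{(d+1)(d+2)\ln k}$ leaves always exists. Our main result is that an exponent quadratic in $d$ is necessary, although direct enumeration needs only $n^{d+1}$ hyperplanes. For $d\ge70$ and $n\ge d^d$, we construct separable data with bags of size at most two on which every tree that branches on selection variables needs $n^{\Omega(d^2)}$ leaves. This holds for every valid $M$, even if each bag's disjunction is replaced by its convex hull at every node. For bag-by-bag branching with the big-$M$ relaxation, the worst case is $n^{\Theta(d^2\log k)}$ when $k,d\ge6$ and $n\ge(kd)^{24}$.

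*Keywords:* Multiple instance learning; Support vector machines; Branch and bound; Disjunctive programming; Lower bounds

## 1. Introduction

In multiple instance learning (MIL), labels are attached to bags of feature vectors. All instances of a negative bag are negative, while a positive bag is only known to contain some positive instance. The model arose in drug activity prediction [7], and support vector machines were extended to it in [2].

Kundakcioglu, Seref and Pardalos [11] write margin maximization for MIL as a mixed 0–1 quadratic program with a large constant $M$. They prove that it is $\mathcal{NP}$-hard for bags of size two and strongly $\mathcal{NP}$-hard for bags of size three. Both reductions use a growing number of features. Their branch and bound algorithm, however, is recommended for many instances and few features, where these hardness results do not apply. Its lower bounds are weak in their experiments, and they suggest choosing $M$ from the data or removing it by reformulation. The standard way to remove $M$ is the convex hull formulation of disjunctive programming [3], whose relaxations are applied to MIL in [1].

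Lower bounds on the size of branch and bound trees go back to Jeroslow [10]. Superpolynomial bounds are known even for general disjunctions, for families of growing dimension [6,8]. Fixed dimension is studied in [4], where the dimension includes the integer variables. MIL with few features is different, because the number of binary variables is unbounded while the bags interact through only $d+1$ continuous variables. We know of no earlier determination of the optimal tree size in this setting.

We first note that the branching rule of [11] can enumerate all selections on separable data in the plane. A centerpoint argument reduces the tree to $n^{O(d^2\log k)}$ leaves for the hard margin problem. Since only $n^{d+1}$ hyperplanes can be optimal, one might expect a better rule or a tighter relaxation to give $n^{O(d)}$ leaves for bounded bags. Our main contribution, Theorem 3.4, shows that this fails already for bags of size two. When $d\ge70$ and $n\ge d^d$, no choice of $M$, no order of branching on selection variables and no convexification of individual bags avoids $n^{\Omega(d^2)}$ leaves. The same bound holds for large finite penalties and for closing the optimality gap to any prescribed factor.

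Three ideas come from other areas. The upper bound adapts the halving argument for learning halfspaces from counterexamples [12]; see [9] for general versions. The lower bounds use an adversary that walks down the tree, in the spirit of [14]. They also hide successive subproblems at geometrically decreasing scales, as is done for submodular minimization in [5].

Section 2 defines the trees and bounds and proves the upper bound. Section 3 constructs the hard data sets, and Section 4 discusses what remains open.

## 2. Branch and bound for multiple instance data

### 2.1. Formulation, trees and bounds

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ be the instances. The positive bags are disjoint index sets $I_j$, $j\in J^+$, with union $I^+$. The remaining indices form the set $I^-$ of negative instances. Both $I^+$ and $I^-$ are nonempty. With $f(\mathbf x)=\langle\psi,\mathbf x\rangle+b$, the formulation of [11] is

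$$
\begin{aligned}
\min_{\psi,b,\xi,\eta}\quad&\tfrac12\|\psi\|^2+\tfrac C2\sum_i\xi_i^2\\
\text{s.t.}\quad&f(\mathbf x_i)\ge1-\xi_i-M(1-\eta_i),&&i\in I^+,\\
&-f(\mathbf x_i)\ge1-\xi_i,&&i\in I^-,\\
&\textstyle\sum_{i\in I_j}\eta_i=1,&&j\in J^+,\\
&\eta_i\in\{0,1\},&&i\in I^+.
\end{aligned}\tag{1}
$$

As in the algorithm of [11], exactly one instance is selected per bag. The *hard margin* case $C=\infty$ means $\xi=0$.

Let $\mathrm{OPT}$ be the optimal value when the constraints of unselected instances are dropped. The data are *separable* if $\mathrm{OPT}<\infty$ for $C=\infty$. A constant $M\ge0$ is *valid* if (1) has optimal value $\mathrm{OPT}$.

A *selection tree* is a finite tree in which every internal node branches on $\eta_i=0$ versus $\eta_i=1$ for some $i$. Instance $i$ is *available* at a node if $\eta_i=1$ is consistent with the values fixed in its bag. A bag is *decided* if it has exactly one available instance, which is then *selected*.

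A *bagwise tree* picks an undecided bag at each internal node and creates one child for each of its instances. It can be expanded into a selection tree with the same leaves.

We consider two bounds at a node, both equal to $+\infty$ in case of infeasibility. The *big-$M$ bound* is the value of the continuous relaxation of (1) at that node.

For the second bound, let $P$ consist of all $(\psi,b,\xi,\zeta)$ such that $(\psi,b,\xi)$ extends to a feasible point of this relaxation, its objective value is at most $\zeta$, and $\zeta\le\mathrm{OPT}$. Let $P_i$ be the part of $P$ on which $f(\mathbf x_i)\ge1-\xi_i$. The *hull bound* is the infimum of $\zeta$ over

$$
\bigcap_{j\in J^+}\ \overline{\operatorname{conv}}\bigcup_{i\in I_j\text{ available}}P_i.\tag{2}
$$

The hull bound is at least the big-$M$ bound. It also dominates every reformulation that gives each bag its own auxiliary variables and convex constraints valid for its sets $P_i$. This includes the convex hull formulation of [3]. It also includes separate constants $M_i$ that are valid on $P$ and recomputed at every node.

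For $\rho\ge1$, a tree is *$\rho$-complete* for a bound if that bound is at least $\mathrm{OPT}/\rho$ at every leaf. We say *complete* when $\rho=1$. A branch and bound run that proves optimality produces a complete tree, whatever its heuristics and node order. A tree that is $\rho$-complete for the big-$M$ bound is also $\rho$-complete for the hull bound.

### 2.2. A polynomial tree for the hard margin problem

The algorithm of [11] branches on the *critical bag*, the undecided bag whose best instance has the lowest score in the current relaxation. This rule can be exponential in the plane.

**Example 2.1.** Let $C=\infty$ and $\lambda_s=2^{-s}$. Take the origin as the only negative instance and $\mathbf x_0=(-1,1)$ as a positive singleton. For $s=1,\dots,m$, let bag $s$ contain two copies of $\mathbf x_s=\mathbf x_0+2^{m+1}\lambda_s(1,\lambda_s)$. Take $M$ so large that undecided bags do not affect the relaxed optimum.

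When bags $1,\dots,t$ are decided, $0\le t\le m$, this optimum is $b=-1$ and $\psi=2(-\lambda_t,1)/(1+\lambda_t)$. Indeed, $f(\mathbf x_0)=1$,

$$
f(\mathbf x_s)=1-\frac{2^{m+2}\lambda_s(\lambda_t-\lambda_s)}{1+\lambda_t}\qquad(s\ge1),
$$

and $\psi$ lies in the cone of the active instances $\mathbf x_0$ and $\mathbf x_t$. For $t<m$ the critical bag is therefore $t+1$. The bound increases strictly with $t$, so the rule creates $2^m$ leaves. Branching on bag $m$ alone gives a complete tree with two leaves.

We use two classical facts [13]. By the *centerpoint theorem*, for every nonempty finite set $V\subset\mathbb R^q$ there is $c\in\operatorname{conv}V$ such that each closed halfspace containing $c$ contains at least $|V|/(q+1)$ points of $V$. By *Radon's theorem*, any $q+2$ points of $\mathbb R^q$ can be split into two parts whose convex hulls meet.

**Theorem 2.2.** *Let $C=\infty$, and let the data be separable with positive bags of size at most $k$. For every valid $M$, there is a bagwise tree that is complete for the big-$M$ bound and has at most $k^2n^{(d+1)(d+2)\ln k}$ leaves.*

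**Proof.** Put $y_i=1$ on $I^+$ and $y_i=-1$ on $I^-$. Minimize $\|\psi\|^2$ subject to any feasible set of constraints $y_if(\mathbf x_i)\ge1$ that involves both classes. At a minimizer, $\psi\ne0$, and $(\psi,0)$ is a nonnegative combination of the vectors $y_i(\mathbf x_i,1)$ of active constraints. By Carathéodory's theorem, at most $d+1$ of them suffice. Both classes occur among these, because the last coordinate is zero.

These constraints alone determine the minimizer: strict convexity fixes $\psi$, and two active constraints of opposite classes fix $b$. Hence the set $V$ of all such minimizers has at most $n^{d+1}$ elements.

If no bag is decided at the root, first branch on any bag. At a node $\nu$ with a decided bag, let $V_\nu$ consist of the points of $V$ that have value less than $\mathrm{OPT}$ and satisfy the constraints of all negative and selected instances. If $V_\nu$ is empty, the bound at $\nu$ is at least $\mathrm{OPT}$, and we stop.

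Otherwise let $c$ be a centerpoint of $V_\nu$, with score function $f_c$. By convexity, $c$ satisfies the same constraints and has value less than $\mathrm{OPT}$. So some undecided bag has $f_c(\mathbf x_i)<1$ for all its instances. Branch on that bag.

The child selecting $i$ excludes the closed halfspace $\{(\psi,b):f(\mathbf x_i)\le f_c(\mathbf x_i)\}$. It therefore loses at least a fraction $1/(d+2)$ of $V_\nu$. The depth is thus at most $2+(d+1)(d+2)\ln n$, and each node has at most $k$ children. □

An optimal hyperplane belongs to $V$, so the hard margin problem can also be solved by testing $n^{d+1}$ hyperplanes.

The assumption $C=\infty$ cannot be dropped from Theorem 2.2. Place one negative instance and $m$ positive bags of size two at the origin, and take $M\ge4$. With $t$ bags decided, the big-$M$ bound is $2Ct/(t+1)$, so $2^m$ leaves are needed.

Next, we show that the order of the exponent in Theorem 2.2 is correct.

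## 3. Lower bounds on the tree size

### 3.1. From systems of inequalities to data sets

A *system* is a finite list of bags whose members are affine functions on $\mathbb R^{4r}$. A point $z$ *satisfies* a member $G$ if $G(z)\ge0$, and it satisfies a bag if it satisfies one of its members. The system is *unsolvable* if no point satisfies all bags.

**Lemma 3.1.** *Consider an unsolvable system that contains singleton bags $\{G\}$ and $\{-G\}$ for some $G$. Let $Z\subset\mathbb R^{4r}$ be finite and let $\rho\ge1$. There is a separable data set in $\mathbb R^{4r+2}$ with pairwise distinct instances, consisting of*

- *one positive instance for each member, grouped into the same bags;*
- *one extra positive bag of size two, whose first instance we regard as satisfied by every point and whose second by none;*
- *one negative instance.*

*Say that $z\in Z$ fits a node if every positive bag has an available instance there and $z$ satisfies all selected members. For all sufficiently large $C$, including $C=\infty$, and every valid $M$, the following hold.*

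*(a) If a point of $Z$ fits a node, its big-$M$ bound is less than $\mathrm{OPT}/\rho$.*

*(b) Suppose all bags have size at most two. If $4r+2$ points of $Z$ fit a node and no bag is violated by two of them, its hull bound is less than $\mathrm{OPT}/\rho$.*

**Proof.** Each of the finitely many selections gives an infeasible linear system. By Farkas' lemma, there is $\delta>0$ such that the system stays unsolvable after $2\delta$ is added to every member.

For a member $G(z)=\langle c,z\rangle+c_0$, create the instance

$$
\mathbf x_G=(c,\ c_0+\delta_G,\ \sigma).
$$

Here $\sigma>0$ is fixed below, and the numbers $\delta_G\in[\delta,2\delta]$, one for each occurrence of a member, are chosen to make all instances distinct. The extra bag is $\{(0,\delta,\sigma),(0,0,-1)\}$. The negative instance is the origin.

The hyperplane $\psi=(0,0,2/\sigma)$, $b=-1$ separates the data, so $\mathrm{OPT}\le2/\sigma^2$. Let $C\ge16/\sigma^2$, and consider a solution of value $\mathrm{OPT}$ with $\psi=(z',s,e)$. All its slacks are at most $1/2$. Hence $b\le-1/2$, and $\langle\psi,\mathbf x\rangle\ge1$ for every selected instance.

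Suppose $\sigma e<1$. Then $\langle c,z'\rangle+(c_0+\delta_G)s>0$ for every selected member. Adding these inequalities for the two opposite singletons gives $s>0$. So $z'/s$ solves the relaxed system, a contradiction. Thus $e\ge1/\sigma$.

If $M$ is valid, this applies to an optimal solution of (1). The constraint of $(0,0,-1)$ then gives $-e+b\ge1/2-M$. Consequently

$$
\mathrm{OPT}\ge\frac1{2\sigma^2},\qquad M\ge\frac1\sigma.\tag{3}
$$

Associate with $z\in Z$ the point $\psi_z=(2/\delta)(z,1,0)$, $b=-1$, $\xi=0$. Its scores do not depend on $\sigma$. They satisfy $f(\mathbf x_G)\ge1+2G(z)/\delta$, and the first instance of the extra bag has score $1$. Choose $\sigma$ so small that, for all $z\in Z$, we have $\rho\|\psi_z\|^2<1/\sigma^2$ and all scores are at least $1-1/(2\sigma)$.

Suppose $z$ fits a node, and spread $\eta$ uniformly over the available instances of each bag. Selected instances have score at least $1$. All other instances in positive bags have $\eta_i\le1/2$ and, by (3), score at least $1-M/2$. The point is therefore feasible for the relaxation, and its value is less than $\mathrm{OPT}/\rho$. This proves (a).

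For (b), let $\zeta=\max_{z\in Z}\frac12\|\psi_z\|^2$. Split the $4r+2$ points into two parts whose convex hulls share a point $\bar z$. Every undecided bag has both instances available and is satisfied by all points of at least one part. In a decided bag, all the points satisfy the selected member. Since $z\mapsto\psi_z$ is affine, $(\psi_{\bar z},-1,0,\zeta)$ lies in (2). □

### 3.2. A family of candidate solutions

Fix integers $r\ge D\ge1$ and $N\ge2$, and write $[N]=\{1,\dots,N\}$. Put

$$
\Lambda=N^2+r,\qquad\kappa=\frac1{20r^2\Lambda},\qquad\varepsilon=\frac\kappa{2\Lambda},\qquad w_p=\varepsilon^p,\qquad W_p=\sum_{q=p}^Dw_q.
$$

Divide the coordinates of $\mathbb R^{4r}$ into $r$ *blocks* $(a_i,a_i',a_i'',u_i)$, $i\in[r]$. A *history* is a sequence of at most $D$ distinct blocks. It is *full* if its length is $D$.

A full history $h$ and *keys* $v_1,\dots,v_D\in[N]$ define a *candidate*: block $h_p$ equals $w_p(1,v_p,v_p^2,p)$ for each $p$, and all other blocks are zero. We say that block $h_p$ is at *level* $p$. The set $Z$ in Lemma 3.1 will be the set of candidates.

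The plan is to make the tree pay a factor $N$ for each of $\Omega(r)$ blocks before it can identify the block at one level. The unused blocks then carry the next level at a smaller scale. In this way $4r$ coordinates yield $\Omega(rD)$ factors of $N$.

For $v\in[N]$, define

$$
\varphi_v^{\le}(x)=(x-1)(v-x),\qquad\varphi_v^{\ge}(x)=(x-v)(N-x),\qquad\varphi_v^{\ne}(x)=(x-v)^2-1.
$$

On $[N]$ these polynomials take integer values of absolute value at most $N^2$. They are nonnegative exactly when $x\le v$, $x\ge v$ and $x\ne v$, respectively. For any one of them, written $\varphi(x)=c_0+c_1x+c_2x^2$, define the affine functions

$$
\begin{aligned}
R_{p,i}&=pa_i-u_i,\\
L_{p,i}&=w_p-a_i+R_{p,i},\\
F_{p,i}[\varphi]&=c_0a_i+c_1a_i'+c_2a_i''+\Lambda R_{p,i}+\kappa w_p.
\end{aligned}
$$

We use $R$ and $L$ for $1\le p\le D+1$, and $F$ for $1\le p\le D$.

**Lemma 3.2.** *At every candidate the following hold.*

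*(a) $R_{p,i}\le0$ unless block $i$ is at a level less than $p$.*

*(b) $L_{p,i}=0$ if block $i$ is at level $p$, and $L_{p,i}\ge w_p/2$ otherwise.*

*(c) $F_{p,i}[\varphi]\ge-\Lambda w_p$. Moreover, $F_{p,i}[\varphi]<0$ if and only if block $i$ is at level $p$ and $\varphi(v_p)<0$.*

**Proof.** The claims are immediate for a zero block. If block $i$ is at level $q$, then

$$
R_{p,i}=w_q(p-q),\qquad L_{p,i}=w_p+w_q(p-q-1),
$$

$$
F_{p,i}[\varphi]=w_q\bigl(\varphi(v_q)+\Lambda(p-q)\bigr)+\kappa w_p.
$$

For $q\le p$, the claims follow because $\varphi(v_q)$ is an integer of absolute value at most $\Lambda$ and $0<\kappa<1$. For $q>p$, we have $(1+q-p)w_q\le2\varepsilon w_p$. This gives $L_{p,i}\ge(1-2\varepsilon)w_p$ and $F_{p,i}[\varphi]\ge(\kappa-2\Lambda\varepsilon)w_p=0$. □

Both systems below contain a singleton bag for each of the *base members*

$$
\pm\Bigl(\sum_ia_i-W_1\Bigr),\qquad a_i,\qquad-R_{1,i},\qquad L_{p,i},\qquad F_{p,i}[\varphi_N^\le].\tag{4}
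$$

There are at most $2r^2+3r+2$ base members, and every candidate satisfies them all. The next lemma assigns a key to a block of a point that need not be a candidate.

**Lemma 3.3.** *Let a point satisfy the base members, with $a_i\ge w_p/r$ and $R_{p,i}\le2r\kappa w_p$. Let $0\le E\le2rw_p$, and write $\tilde F[\varphi]=F_{p,i}[\varphi]+\kappa E$. Suppose that for every $v<N$, either $\tilde F[\varphi_v^\le]\ge0$ or $\tilde F[\varphi_{v+1}^\ge]\ge0$. Then $\tilde F[\varphi_v^\ne]<0$ for some $v\in[N]$.*

**Proof.** Take the least $v$ with $\tilde F[\varphi_v^\le]\ge0$, which exists by (4). Then $\tilde F[\varphi_v^\ge]\ge0$ as well. This follows from the hypothesis if $v>1$, and from $\varphi_1^\ge=\varphi_N^\le$ if $v=1$.

With $\theta=(N-v)/(N-1)$, we have the polynomial identity $\theta\varphi_v^\le+(1-\theta)\varphi_v^\ge+\varphi_v^\ne=-1$. Hence

$$
\tilde F[\varphi_v^\ne]\le-a_i+2\Lambda R_{p,i}+2\kappa w_p+2\kappa E\le w_p\Bigl(-\frac1r+10r\Lambda\kappa\Bigr)<0.\qquad\square
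$$

### 3.3. Bags of size two

**Theorem 3.4.** *There is an absolute constant $c>0$ with the following property. Let $d\ge70$, $n\ge d^{12}$ and $\rho\ge1$. There is a separable data set in $\mathbb R^d$ with at most $n$ instances and bags of size at most two such that, for all sufficiently large $C$ (including $C=\infty$) and every valid $M$, each selection tree that is $\rho$-complete for the hull bound has at least*

$$
n^{\,c\,d\,\min\{d,\ \log n/\log d\}}
$$

*leaves.*

**Proof.** Set

$$
r=\Bigl\lfloor\frac{d-2}4\Bigr\rfloor,\qquad D=\min\Bigl\{\Bigl\lfloor\frac r2\Bigr\rfloor,\ \Bigl\lfloor\frac{\ln n}{2\ln r}\Bigr\rfloor-2\Bigr\},\qquad N=\Bigl\lfloor\frac n{r^{D+2}}\Bigr\rfloor.
$$

Then $r\ge17$, $D\ge4$ and $N\ge\lfloor\sqrt n\rfloor$. It suffices to prove a lower bound of $N^{(D-2)r/4}$ leaves.

*Step 1: The system.* For a history $h$ of length $p$, put $E_h=\sum_{q\le p}L_{q,h_q}$, so that $E_\emptyset=0$. For $p\ge1$, let $h^-$ be $h$ without its last entry, and define

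$$
F_h[\varphi]=F_{p,h_p}[\varphi]+\kappa E_{h^-},\qquad A_{h,j}=\kappa E_h-R_{p+1,j}\quad(j\in[r],\ j\notin h).
$$

If $h$ is full, also define $A_{h,0}=E_h-w_D/2$. The system has the following bags.

(i) The base singletons (4).

(ii) A *split* $\{F_h[\varphi_v^\le],\,F_h[\varphi_{v+1}^\ge]\}$ for every nonempty history $h$ and every $v<N$.

(iii) A *test* $T(h,v,j)=\{F_h[\varphi_v^\ne],\,A_{h,j}\}$ for every nonempty history $h$, every $v\in[N]$ and every $j$ for which $A_{h,j}$ is defined.

There are at most $2r^D$ histories, each with at most $(r+1)N$ bags. Once the system is shown to be unsolvable, Lemma 3.1 gives a data set with at most

$$
4(r+1)r^DN+2r^2+3r+5\le r^{D+2}N\le n
$$

instances. We pad it with zero features to dimension $d$.

*Step 2: The members at candidates.* A candidate *extends* $h$ if its history begins with $h$. Otherwise, let $s$ be the first position where the two histories differ. We say that the candidate *leaves $h$ through* its block at level $s$. By Lemma 3.2(b), $E_h=0$ in the first case, and in the second case

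$$
E_h\ge w_s/2,\qquad\text{that is,}\qquad\kappa E_h\ge\Lambda w_{s+1}.\tag{5}
$$

For $h$ of length $p\ge1$, we obtain three facts.

(P1) A candidate violates $F_h[\varphi]$ if and only if it extends $h$ and $\varphi(v_p)<0$.

(P2) For $j\ne0$, a candidate satisfies $A_{h,j}$ unless it leaves $h$ through $j$.

(P3) For full $h$, a candidate satisfies $A_{h,0}$ unless it extends $h$.

For a candidate that extends $h^-$, (P1) is Lemma 3.2(c). For any other candidate, (5) gives $\kappa E_{h^-}\ge\Lambda w_p$, so $F_h[\varphi]\ge0$.

For a candidate that extends $h$, (P2) is Lemma 3.2(a). If it leaves $h$ at position $s$ through a block other than $j$, then block $j$ is zero or at a level greater than $s$. Hence $R_{p+1,j}\le rw_{s+1}\le\kappa E_h$. Finally, (P3) follows from (5).

Consequently, a candidate with full history $h$ and last key $v_D$ satisfies every bag except $T(h,v_D,0)$. In particular, candidates with different histories never violate the same bag.

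*Step 3: The system is unsolvable.* Suppose a point satisfies all bags. Call a history $h$ *good* if

$$
R_{|g|+1,j}\le\kappa E_g
$$

for every prefix $g$ of $h$, including $\emptyset$ and $h$, and every block $j\notin g$. The empty history is good by (4).

Let $h$ be good and of length $p\le D$. All $L_{q,i}$ are nonnegative, so $0\le E_g\le E_h$ for its prefixes $g$. Therefore $R_{q,h_q}\le\kappa E_h$ for $q\le p$. Also, $L_{p+1,j}\ge0$ gives $a_j\le w_{p+1}+\kappa E_h$ for $j\notin h$. From $\sum_ia_i=W_1$ we get

$$
E_h=\sum_{j\notin h}a_j-W_{p+1}+\sum_{q\le p}R_{q,h_q}.\tag{6}
$$

Thus $E_h\le rw_{p+1}+r\kappa E_h$, and so

$$
E_h\le2rw_{p+1}.\tag{7}
$$

If $p<D$, then (6) also gives

$$
\sum_{j\notin h}a_j\ge W_{p+1}+(1-p\kappa)E_h\ge w_{p+1}.
$$

Choose $i\notin h$ with $a_i\ge w_{p+1}/r$. By (7) and goodness, $R_{p+1,i}\le2r\kappa w_{p+1}$. Let $hi$ be $h$ followed by $i$. Apply Lemma 3.3 at level $p+1$, with $E=E_h$ and the splits of $hi$. It yields $v$ with $F_{hi}[\varphi_v^\ne]<0$. The tests $T(hi,v,j)$ now force $A_{hi,j}\ge0$ for all $j$, so $hi$ is good.

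By induction, there is a good full history $h$ with $A_{h,0}\ge0$. Then (7) gives $w_D/2\le E_h\le2r\varepsilon w_D$, which is false.

*Step 4: A walk down the tree.* Fix a $\rho$-complete selection tree and a function $K$ that assigns a key in $[N]$ to each nonempty history. A *$K$-candidate* is a candidate whose key $v_p$ equals $K(h_1,\dots,h_p)$ for every $p$.

The walk maintains a history $g$ and a nonempty set $U$ of blocks outside $g$. Initially $g=\emptyset$ and $U=[r]$. A $K$-candidate is *protected* if it extends $gi$ for some $i\in U$. The invariant is that all protected candidates fit the current node.

If the tree branches in a decided bag, follow the child that agrees with the decision. A branching in an undecided bag decides it, since the bag has size two. We then choose the child as follows.

- In the extra bag, select the first instance.
- In a split of $h$, select the member whose polynomial is nonnegative at $K(h)$. By (P1), all $K$-candidates satisfy it.
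- In a test $T(h,v,j)$, select the first member if all protected candidates satisfy it. Otherwise select $A_{h,j}$.

When $A_{h,j}$ is selected, (P1) shows that some protected candidate extends $h$ and that

$$
K(h)=v.\tag{8}
$$

There are two cases. If $h$ is a prefix of $g$, then $j\ne0$, because $g$ will never be full. All protected candidates extend $h$, so they satisfy $A_{h,j}$ by (P2).

Otherwise $h$ begins with $gi$ for some $i\in U$. We call this a *hit*, and delete $i$ and, if present, $j$ from $U$. The remaining protected candidates leave $h$ through a block other than $j$. They satisfy $A_{h,j}$ by (P2) or (P3).

When a hit leaves $|U|\le2$, the set $U$ is still nonempty, because it had at least three elements before. We then append its least element to $g$ and reset $U$ to all blocks outside the new $g$. This does not enlarge the protected set, so the invariant persists. The walk stops when $|g|=D-2$.

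Before it stops, $|g|\le D-3$. Any history $gi$ then needs at least two more entries to become full, and each entry has more than $r/2$ choices. So there are at least $r^2/4\ge4r+2$ protected candidates, all with different histories. By Step 2 and Lemma 3.1(b), the current node is not a leaf. Since the tree is finite, the walk reaches $|g|=D-2$.

For each of the $D-2$ earlier values of $g$, the set $U$ starts with at least $r/2+3$ blocks and ends with at most two. This takes at least $r/4$ hits. The walk therefore makes at least $H=\lceil(D-2)r/4\rceil$ hits. Their histories are distinct, because after a hit at $h$ no protected candidate extends $h$.

*Step 5: Counting leaves.* Assign to each $K$ a leaf at or below the node where its walk stops. On the path to that leaf, consider the tests whose second member is selected, and keep the first such test for each history. The first $H$ of these tests are determined by the leaf alone. By Step 4 they all lie on the walk of $K$, so (8) fixes $K$ on $H$ distinct histories.

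Each leaf is therefore assigned to at most a fraction $N^{-H}$ of the functions $K$. Hence there are at least $N^H$ leaves. □

**Corollary 3.5.** *Fix $k\ge2$, and let $C=\infty$, $d\ge70$ and $n\ge d^d$. Over separable data sets with at most $n$ instances, $d$ features and positive bags of size at most $k$, the worst-case number of leaves of a smallest complete selection tree is $n^{\Theta(d^2)}$. This holds for both the big-$M$ bound and the hull bound, even when a valid $M$ is chosen optimally for each data set.*

Next, we show that the dependence on $k$ in Theorem 2.2 is also correct for bagwise trees with the big-$M$ bound. Here $n$ need only be polynomial in $d$ and $k$.

### 3.4. Larger bags

**Theorem 3.6.** *There is an absolute constant $c>0$ with the following property. Let $k,d\ge6$, $n\ge(kd)^{24}$ and $\rho\ge1$. There is a separable data set in $\mathbb R^d$ with at most $n$ instances and bags of size at most $k$ such that, for all sufficiently large $C$ (including $C=\infty$) and every valid $M$, each bagwise tree that is $\rho$-complete for the big-$M$ bound has at least $n^{cd^2\log k}$ leaves.*

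**Proof.** Let $D=r=\lfloor(d-2)/4\rfloor$, and let $s$ be the largest integer with $2kr^316^s\le n$. Put $N=4^s$ and $Q=sr(r+1)/2$. Since $32kr^3\le(kd)^3\le n^{1/8}$, we have $2^s\ge n^{7/32}\ge d^4$. Also $2^{s/2}\ge s$, because $s\ge4$. Hence $2^s\ge sd^2>Q$, and $Q=\Omega(d^2\log n)$.

*Step 1: The system.* The *guards* of level $p\ge1$ are the functions $F_{p,i}[\varphi_v^\ne]$, for $i\in[r]$ and $v\in[N]$. The only guard of level $0$ is the constant $-1$. Besides the base singletons, take the following bags.

(i) $\{G,\ F_{p,i}[\varphi_v^\le],\ F_{p,i}[\varphi_{v+1}^\ge]\}$ for $p,i\in[r]$, $v<N$ and each guard $G$ of level $p-1$.

(ii) $\{G,\ -R_{p+1,j},\ a_j-w_p\}$ for $1\le p<r$, $j\in[r]$ and each guard $G$ of level $p$.

(iii) $\{G\}$ for each guard $G$ of level $r$.

In these bags, repeat every member $t=\lfloor k/3\rfloor\ge2$ times. The resulting data set has at most

$$
k(r^3N^2+r^3N+rN)+2r^2+3r+5\le2kr^3N^2\le n
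$$

instances, and we again pad it to dimension $d$.

*Step 2: The system is unsolvable.* Suppose a point satisfies all bags. We show for $p=0,\dots,r-1$ that some guard of level $p$ is violated and that there is a history $h$ of length $p$ with

$$
a_{h_q}=w_q\quad(q\le p),\qquad R_{p+1,j}\le0\quad(j\notin h).
$$

This holds for $p=0$. Given it for $p$, we have $\sum_{j\notin h}a_j=W_{p+1}$, so some $i\notin h$ has $a_i\ge w_{p+1}/r$. By the bags (i) and Lemma 3.3 with $E=0$, a guard of level $p+1$ is violated. If $p+1=r$, this contradicts (iii).

Otherwise, the bags (ii) give $a_j\ge w_{p+1}$ or $R_{p+2,j}\le0$ for each $j\notin h$. In the first case $a_j=w_{p+1}$, since $L_{p+1,j}\ge0$. In the second case $a_j\le w_{p+2}<w_{p+1}/r$, since $L_{p+2,j}\ge0$. Thus block $i$ is in the first case. No other block outside $h$ is, because all $a_j\ge0$ and $W_{p+1}<2w_{p+1}$. The history $hi$ continues the induction, which ends in the contradiction above.

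*Step 3: A walk down the tree.* Always select the first instance of the extra bag. We answer the first $Q$ other branchings in stages $p=1,\dots,r$, where stage $p$ has $s(r-p+1)$ branchings.

Maintain key sets $V_{q,i}$, initially equal to $[N]$. In stage $p$, the blocks and keys of levels less than $p$ are fixed. A candidate is protected if it agrees with these choices and has $v_q\in V_{q,h_q}$ for all $q\ge p$. Suppose the tree branches on a bag whose guard has level $q$.

- If $q\ge p$, select the guard $F_{q,i}[\varphi_v^\ne]$ and delete $v$ from $V_{q,i}$.
- If $q<p$ and the bag has type (ii), select $a_j-w_q$ if $j\in\{h_1,\dots,h_q\}$, and $-R_{q+1,j}$ otherwise.
- If $q<p-1$ and the bag has type (i), select whichever of the last two members agrees with the fixed key $v_{q+1}$.
- If $q=p-1$ and the bag has type (i), select whichever of the last two members allows at least half of $V_{p,i}$. Restrict $V_{p,i}$ accordingly.

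By Lemma 3.2, all protected candidates satisfy all selected members.

At any time in stage $p$, one of the $r-p+1$ unused blocks $i$ has had $V_{p,i}$ restricted by the last rule at most $s$ times. For that block, $|V_{p,i}|\ge N/2^s-Q>0$. Each key set of a later level has at least $N-Q>0$ elements. So a protected candidate always exists. At the end of the stage, fix such a block as $h_p$, together with a key from $V_{p,h_p}$.

By Lemma 3.1(a), the walk meets no leaf during these $Q$ branchings. At each of them it may follow any of the $t$ copies of the selected member. The tree therefore has at least $t^Q=n^{\Omega(d^2\log k)}$ leaves. □

**Corollary 3.7.** *Let $C=\infty$, $k,d\ge6$ and $n\ge(kd)^{24}$. Over separable data sets with at most $n$ instances, $d$ features and positive bags of size at most $k$, the worst-case number of leaves of a smallest bagwise tree that is complete for the big-$M$ bound is $n^{\Theta(d^2\log k)}$, however a valid $M$ is chosen.*

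## 4. Concluding remarks

For separable data with bounded bags and a fixed number of features, a suitable branching order makes the hard margin tree of [11] polynomial. The degree of that polynomial is $\Theta(d^2)$ in the worst case. Neither tuning $M$ nor convexifying individual bags lowers this order. Since $n^{d+1}$ hyperplanes suffice to solve the problem, the extra factor of $d$ in the exponent is a cost of the method.

These are worst-case statements about data that span many scales, and the constants are far apart. For bags of size two, fixed $d$ and $n\to\infty$, our proofs place the exponent between $d^2/128-O(d)$ and $(d+1)(d+2)\ln2$. The lower bounds do not cover branching on the hyperplane itself, general disjunctions, or cuts beyond those implied by (2). Any branch and bound method for (1) that reaches $n^{O(d)}$ leaves must therefore go beyond the trees and bounds studied here.

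Two questions remain open. For bags of size two and $n$ polynomial in $d$, Theorem 3.4 gives only $n^{\Omega(d)}$ leaves, and we do not know the true order. We also do not know whether the factor $\log k$ is needed when branchings in different bags may be interleaved, or when the hull bound is used.
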